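\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\bP}{\overline{\mathcal P}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\EW}{\mathrm{EW}}
\newcommand{\raw}{\mathrm{raw}}

\title{\textbf{Logistic Regression Equivalent Weights under Separation and
Rare Outcomes: Uniform Linearization and Its Limits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Lee (2026) proved asymptotic linearity for a mean weighted by logistic
equivalent weights, assuming independent sampling, a fixed table, a correct
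model and a regular maximum likelihood estimator. We show that this mean is
generically centered away from the population mean. For the recentered
estimator we prove a finite-sample linearization and a studentized
Berry--Esseen bound that need no bound on the coefficients, no lower bound on
the Fisher information, and no finite maximum likelihood estimate. They allow
empty cells, growing tables and stratified multistage samples.
Misspecification enters through a dispersion factor that cannot be omitted.
For a fixed table, independent sampling and a correct model, the normal
approximation holds along a sequence of coefficients if and only if the
expected number of minority outcomes diverges. A version with bounded weights,
which may be taken nonnegative, is valid for every dummy-coded model under a
growth condition that we show to be necessary for any estimator, up to
logarithms. We also obtain Lee's expansion with an explicit remainder, under
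clustering and misspecification.
\end{abstract}

\section{Introduction}

Regression and poststratification are most useful when the population table is
too fine to estimate cell by cell. These are also the tables on which logistic
regression behaves worst. Some cells are empty, some categories contain no
events, and the likelihood often has no finite maximizer (Albert and Anderson,
1984; Geyer, 2009). The survey analyst usually wants a population mean, and
needs to know whether its confidence interval survives when inference for the
coefficients does not.

Gelman (2007) expressed linear regression and poststratification through
equivalent weights. Giordano et al.\ (2026) introduced locally equivalent
weights for nonlinear Bayesian models and proved that they give consistent
frequentist variances for i.i.d.\ samples from a fixed population. Lee (2026)
derived the weights of the logistic maximum likelihood fit. His main result,
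Theorem~2, gives asymptotic linearity and a consistent plug-in variance for the
normalized weighted mean. It assumes i.i.d.\ sampling, fixed cells, a correct
model, a fixed coefficient with nonsingular information, and asymptotic
linearity of the estimated coefficient. Complex designs, misspecification and
guarantees for stabilized weights are left open there.

The usual route to such results is a quadratic expansion of the likelihood, as
in Binder (1983) for complex surveys, Wang (2020) for rare events with fixed
slopes, and Lin et al.\ (2024) in growing dimension. That expansion is
unavailable near separation. Chardon, Pathak and Zhivotovskiy (2026) bound the
logistic likelihood ratio uniformly over all coefficients. Their bounds give
confidence sets for the whole coefficient vector, but not a normal
approximation for a mean. Much of the difficulty disappears when the ratio of
population to sample cell probabilities is linear in the regressors, because
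the score equations then calibrate the estimator (Firth and Bennett, 1998). In
general, however, the equivalent weights depend on coefficients that may be
impossible to estimate.

Our goal is a theory that covers this general case uniformly. The key step,
Lemma~\ref{lem:global}, shows that the equivalent weights linearize the
population mean over the \emph{whole} model, with an error bounded by the
squared Hellinger distance and a constant free of the coefficients. It suffices
therefore to estimate the cell probabilities in Hellinger distance, which
remains possible under separation.

The rest of this section describes the sampling framework. Section~2 defines
the weights and identifies the target of the normalized weighted mean.
Section~3 states the main results, and Section~4 shows in what sense they are
sharp. Section~5 discusses findings and limitations. All proofs are in
Appendix~A.

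\subsection{Target Population and Sampling Design}

The population has cells $s=1,\dots,S$ with known proportions $q_s$ and
distinct dummy vectors $x_s\in\{0,1\}^k$. The matrix $X$ with rows $x_s^\top$
has rank $k$. Its column space $\cL$, viewed as a space of functions on cells,
contains the constants.

The sample consists of pairs $Z_i=(s_i,Y_i)$ with $Y_i\in\{0,1\}$, and $n$ is
its expected size. Put
\[
P_nf=\frac1n\sum_i f(Z_i),\qquad Pf=E[P_nf],\qquad Qf=\sum_s q_sf_s .
\]
Let $\pi_s>0$ be the mass of cell $s$ under $P$ and let $r_s=q_s/\pi_s$, so
that $Qf=P[rf]$. Neither $\pi$ nor $r$ is known. We write
$\|f\|_2^2=Pf^2$, and $\|f\|_\infty$ for the maximum of $|f|$ over all $2S$
points $(s,y)$.

We assume throughout that, for a known $m\ge1$ and all real $f$,
\begin{equation}\label{eq:design}
E\exp\Big\{\frac1m\sum_i f(Z_i)\Big\}\le\exp\Big\{\frac nm P(e^f-1)\Big\}.
\end{equation}
This holds with $m=1$ for i.i.d.\ data. It holds if the sample is a union of
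independent primary sampling units (PSUs) with at most $m$ respondents each,
whatever the dependence within PSUs. It also holds if PSUs are selected by a
negatively associated design and then subsampled independently, with at most
$m/2$ respondents each. The latter case includes stratified simple random,
rejective and Sampford sampling (Br\"and\'en and Jonasson, 2012).
Appendix~\ref{app:prelim} verifies these claims.

\section{Model-based Weighting Methods}

\subsection{Logistic Regression Equivalent Weights}

Let $\sigma$ be the logistic function, let $\cP=\{\sigma(\eta):\eta\in\cL\}$,
and let $\bP$ be its closure in $[0,1]^S$. We assume that some
$p=\sigma(X\beta_0)$ solves $P[u(Y-p)]=0$ for all $u\in\cL$, and we place no
restriction on $\beta_0\in\mathbb R^k$. The model is \emph{correct} if
$P(Y=1\mid s)=p_s$. The target is
\[
\theta=Qp .
\]
It is the population mean when the model is correct and selection is ignorable
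within cells. With $v=p(1-p)$ and $\cI=P[vxx^\top]$, the population equivalent
weights are $w_s=x_s^\top\cI^{-1}Q[vx]$. Thus $w\in\cL$ is a weighted least
squares fit to $r$:
\begin{equation}\label{eq:normal}
P[v(r-w)u]=0\qquad(u\in\cL).
\end{equation}

Let $\hat p\in\bP$ be any limit of fitted probabilities along a sequence of
coefficients whose likelihood tends to the supremum. Here and below, choices
among several solutions are arbitrary but measurable. The log likelihood is
bounded above and has a Lipschitz gradient, so its gradient tends to zero along
such a sequence. Hence
\begin{equation}\label{eq:score}
P_n[u(Y-\hat p)]=0\qquad(u\in\cL).
\end{equation}
Put $\hat v=\hat p(1-\hat p)$. When the inverse exists, the raw weights of Lee
(2026) are $\hat w^{\raw}_s=x_s^\top(P_n[\hat vxx^\top])^{-1}Q[\hat vx]$. His
estimator and its target are
\[
\hat\theta_{\EW}=\frac{P_n[\hat w^{\raw}Y]}{P_n\hat w^{\raw}},\qquad
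\theta_{\EW}=\frac{P[wY]}{Pw}.
\]

\subsection{The Target of the Normalized Weighted Mean}

Giordano et al.\ (2026) point out that a mean formed with local weights need
not reproduce the model-based estimate. The next result says exactly when the
two have the same target.

\begin{proposition}\label{prop:target}
Fix $X,\pi,q$ and let the model be correct. If $r\in\cL$, then
$\theta_{\EW}=\theta$ for every $\beta_0$. If $r\notin\cL$, then
$\theta_{\EW}\ne\theta$ for Lebesgue-almost every $\beta_0$.
\end{proposition}

Lee's theorem is stated for $\theta_{\EW}$ and is not contradicted. But when
$\theta_{\EW}\neq\theta$, its interval covers the population mean with
probability tending to zero. We therefore apply the weights to residuals. By
\eqref{eq:score}, for any weights $u\in\cL$ this returns the model-based
estimator
\[
\hat\theta=Q\hat p+P_n[u(Y-\hat p)]=Q\hat p .
\]

\subsection{Treatment of Separation and Empty Cells}

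The standard error requires weights that are always defined. Put
\[
D=k\log(eS),\qquad \lambda=mD/n,
\]
and define the stabilized equivalent weights by the convex program
\begin{equation}\label{eq:stab}
\hat w\in\operatorname*{arg\,min}_{u\in\cL}
\big\{P_n[\hat vu^2]-2Q[\hat vu]+\lambda\|u\|_\infty^2\big\}.
\end{equation}
Without the last term the minimizer is $\hat w^{\raw}$, when that exists. The
penalty involves no unknown quantity and does not change $\hat\theta$.

\section{Asymptotic Properties}

The letters $C$ and $c$ denote universal positive constants, which may change
between occurrences. All other quantities may depend on $n$.

\subsection{Bounds that replace the regularity conditions}

Call a set $\cB$ of $k$ cells a basis if the submatrix $X_\cB$ is invertible.
Define
\[
M=\max_{\cB}\|XX_\cB^{-1}r_\cB\|_\infty,\qquad
\chi=\max_{\cB}\|XX_\cB^{-1}\|_{\infty\to\infty}.
\]
Neither involves $\beta_0$. Every cell lies in a basis, so
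$\|r\|_\infty\le M\le\chi\|r\|_\infty$. We have $\chi=1$ for a saturated model
and $\chi\le k$ for an additive model in two factors, by total unimodularity.
In general $\chi\le k^{1+k/2}$ by Cramer's rule and Hadamard's inequality.

Part (i) of the next lemma is classical; see Stewart (1989), Todd (1990), and
Ben-Tal and Teboulle (1990). Part (ii) is a standard vertex argument from linear
programming.

\begin{lemma}\label{lem:bounded}
\emph{(i)} For every function $\omega\ge0$ on cells, $P[\omega(r-u)^2]$ has a
minimizer over $u\in\cL$ with $\|u\|_\infty\le M$. In particular
$\|w\|_\infty\le M$.

\emph{(ii)} For every $d\in\cL$ there is $u\in\cL$ with $u_s=d_s$ when
$|d_s|\le1$, and $1\le u_s\operatorname{sgn}d_s\le\chi$ when $|d_s|>1$.
\end{lemma}

Define the cellwise and average squared Hellinger distances
\[
h^2(p,p')=(\sqrt{p'}-\sqrt p)^2+(\sqrt{1-p'}-\sqrt{1-p})^2,\qquad
H^2(p')=Ph^2(p,p').
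\]
Let $\ell=\max_sx_s^\top\cI^{-1}x_s$. This leverage is unbounded as $\beta_0$
varies, and we use it only to describe the regular case.

\begin{lemma}\label{lem:global}
\emph{(i)} For every $\beta_0$ and every $p'\in\bP$,
\[
\big|Qp'-Qp-P[w(p'-p)]\big|\le CMH^2(p').
\]
\emph{(ii)} If $p'\in\bP$ and $\ell H^2(p')\le c$, then $p'\in\cP$, and
$|P[f(p'-p)]|\le C\|f\|_\infty H^2(p')$ for every function $f$ on cells with
$P[vfx]=0$.
\end{lemma}

\subsection{Uniform linearity}

Put $\psi=w(Y-p)$ and $\hat\psi=\hat w(Y-\hat p)$. Misspecification is measured
by
\[
\rho=\max\Big\{1,\ \sup_{0\ne u\in\cL}\frac{P[(Y-p)^2u^2]}{P[vu^2]}\Big\},
\qquad
\kappa=\begin{cases}1&\text{if the model is correct,}\\
\rho\chi&\text{otherwise.}\end{cases}
\]
In both cases $\rho\le\kappa$.

\begin{theorem}\label{thm:lin}
For every $t\ge1$, the following hold with probability at least $1-Ce^{-t}$.
\begin{enumerate}
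\item[(i)] The estimator satisfies
\[
\boxed{\ |\hat\theta-\theta-P_n\psi|\le
C\kappa t\,\frac{mMk\log(eS)}{n}.\ }
\]
\item[(ii)] $\|\hat w\|_\infty\le C\kappa tM$ and
$P_n(\hat\psi-\psi)^2\le C\kappa^4t^3M^2\lambda$.
\item[(iii)] If $\kappa t\ell\lambda\le c$, then the maximum likelihood
estimate and the raw weights exist. In that case (i) and (ii) hold, for raw or
stabilized weights, with $M$ replaced by
$M_0=\max(\|r\|_\infty,\|w\|_\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation]
Parts (i) and (ii) do not require $\hat\beta$ to exist, or $\hat w$ to be close
to $w$ in every cell. Errors in the weights matter only in proportion to the
residual variation in each cell. The number of cells may exceed $n$.
\end{remark}

\subsection{Plug-in variance and normal approximation}

Suppose now that stratum $l$ contributes $J_l\ge2$ identically distributed
PSUs, that all PSUs are independent, and that each has at most $m$ respondents.
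This covers unequal-probability selection of PSUs with replacement. An i.i.d.\
sample is the case of one stratum and $m=1$. Let $\hat U_{lj}$ be the total of
$\hat\psi(Z_i)$ in PSU $j$ of stratum $l$, and let $\hat U_{l\cdot}$ be the
stratum average of these totals. Define
\begin{equation}\label{eq:var}
V=n\operatorname{Var}(P_n\psi),\qquad
\widehat V=\frac1n\sum_l\frac{J_l}{J_l-1}\sum_j(\hat U_{lj}-\hat U_{l\cdot})^2 .
\end{equation}

\begin{theorem}\label{thm:BE}
Under this design, suppose $V>0$ and put
$\Delta=\kappa^2mMk\log(eS)/\sqrt{nV}$. Then
\begin{equation}\label{eq:BE}
\boxed{\ \sup_{x\in\mathbb R}
\Big|\Pr\big\{\sqrt n(\hat\theta-\theta)\le x\widehat V^{1/2}\big\}-\Phi(x)\Big|
\le C\Delta\log^{3/2}(e+1/\Delta).\ }
\end{equation}
\end{theorem}

For i.i.d.\ data and a correct model, \eqref{eq:normal} gives
\[
V_-:=\frac{(Qv)^2}{Pv}\ \le\ V=P[vw^2]\ \le\ P[vr^2].
\]
The upper bound is the classical asymptotic variance of full
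poststratification. Call the less likely outcome in a cell its minority
outcome. The expected number of minority outcomes lies between $nPv$ and
$2nPv$.

\begin{corollary}\label{cor:iff}
Fix $X,\pi,q$ with all $q_s>0$. Let the data be i.i.d.\ from a correct model
whose coefficient depends on $n$ in any way. The left side of \eqref{eq:BE}
tends to zero if and only if $nPv\to\infty$.
\end{corollary}

For example, one category may have event probability $e^{-n}$ while $Pv$ stays
bounded below. The maximum likelihood estimate then fails to exist with
probability tending to one, yet the error in \eqref{eq:BE} is
$O(n^{-1/2}\log^{3/2}n)$.

\subsection{The normalized estimator}

The same tools strengthen Lee's theorem for its own estimator and target.
Suppose $a_0=Pw\ne0$, and put $K=M_0/|a_0|$. Define $\zeta,\xi\in\cL$ by
\[
\zeta_s=x_s^\top\cI^{-1}P[x(Y-\theta_{\EW})],\qquad
\xi_s=x_s^\top\cI^{-1}P[xv(1-2p)(r-w)\zeta],
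\]
and let $\psi_{\EW}=a_0^{-1}\{w(Y-\theta_{\EW})+\xi(Y-p)-vw\zeta\}$.

\begin{theorem}\label{thm:EW}
Assume \eqref{eq:design}, $t\ge1$ and $K^2\kappa t\ell\lambda\le c$. With
probability at least $1-Ce^{-t}$, $\hat\theta_{\EW}$ is defined and
\[
|\hat\theta_{\EW}-\theta_{\EW}-P_n\psi_{\EW}|\le CK^3\kappa t\ell\lambda .
\]
\end{theorem}

\begin{remark}[Relation to Lee's theorem]
The three terms of $\psi_{\EW}$ are the three terms of Lee's influence
function, in closed form. For fixed $X,P,q,m$ the remainder is $O_p(1/n)$, with
or without a correct model. In that setting $\psi_{\EW}$ is continuous in $P$,
so its plug-in version converges uniformly. Under the design of
Theorem~\ref{thm:BE}, the proof of that theorem then shows that
\eqref{eq:var}, applied to the plug-in version, is a consistent variance
estimator.
\end{remark}

\subsection{Bounded weights for an arbitrary model matrix}

With many factors, $M$ can be much larger than $\|r\|_\infty$. We can remove
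this dependence by balancing actual increments of the model instead of its
tangent vectors. The construction follows the balancing ideas of Zubizarreta
(2015) and Hirshberg and Wager (2021).

Choose a bound $B$ and a sequence $\tau\to\infty$, which may grow arbitrarily
slowly. In this subsection, $\hat p$ is fitted on a pilot sample of size
$\lceil n/\tau\rceil$, and $P_n$ refers to $n$ further observations. The pilot
is thus a vanishing fraction of the data. Let $\tilde w$ minimize
$P_n[\hat vu^2]$ over $u\in[-B,B]^S$ subject to
\begin{equation}\label{eq:balance}
\big|Q(p'-\hat p)-P_n[u(p'-\hat p)]\big|
\le\tau B\{P_nh^2(\hat p,p')+\tau D/n\}\qquad(p'\in\bP).
\end{equation}
Set $\tilde w=0$ if the constraints are infeasible. Define
\[
\tilde\theta=Q\hat p+P_n[\tilde w(Y-\hat p)],\qquad
\widetilde V=P_n[\hat v\tilde w^2].
\]

\begin{theorem}\label{thm:bal}
Let the data be i.i.d.\ from a correct model, with $X,\pi,q,\beta_0$ depending
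on $n$ in any way. Suppose
\[
\|r\|_\infty\le B,\qquad \tau^2Bk\log(eS)=o\big(\sqrt{nV_-}\big).
\]
Then $\sqrt n(\tilde\theta-\theta)/\widetilde V^{1/2}\Rightarrow N(0,1)$ and
$\widetilde V\le\{1+o_p(1)\}P[vr^2]$. Both conclusions remain true if the
weights are restricted to $[0,B]$. If weights in $[-B,B]$ are used and
$M\le B$, then also $\widetilde V\le\{1+o_p(1)\}V$.
\end{theorem}

\section{Sharpness Results}

\subsection{Lower Bounds for All Estimators}

When $S=1$, $\hat\theta$ is a binomial proportion whose largest atom has order
$\min(\Delta,1)$. So \eqref{eq:BE} has the right order in $nV$, up to the
logarithm. The next theorem addresses the variance and the dimension. Part (ii)
adapts the moment-matching method of Wu and Yang (2016), which Zeng et al.\
(2024) applied to treatment effects with discrete covariates.

\begin{theorem}\label{thm:lower}
Let the data be i.i.d.\ from a correct model, and let $T$ be any estimator.
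\begin{enumerate}
\item[(i)] Suppose $M/\sqrt{nV}\to0$. Let $E_\alpha$ and $\theta_\alpha$
correspond to the cell probabilities $\sigma(X\beta_0+\alpha w/\sqrt{nV})$. For
every $A>0$,
\[
\liminf_n\sup_{|\alpha|\le A}\frac nV E_\alpha(T-\theta_\alpha)^2
\ge\frac1{1+10/A^2}.
\]
\item[(ii)] Let the model be saturated with $S=k\ge C$. Let $R\ge2$,
$n\ge CRk\log k$ and $R^2k/n\le V_0\le1$. There is a vector $q$, not depending
on $T$, and there are $\pi,\beta_0$ with $M=\|r\|_\infty\le R$ and
$cV_0\le V_-\le V\le2V_0$, such that
\[
\Pr\Big\{|T-\theta|\ge\frac{cRk}{n\log k}\Big\}\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

In the range covered by (ii), no estimator attains the rate $\sqrt{V_0/n}$
uniformly if $Rk/\log k\gg\sqrt{nV_0}$. When $Rk\log k\ll\sqrt{nV_0}$,
Theorems~\ref{thm:BE} and~\ref{thm:bal} give efficient normal inference on the
same class. Their growth conditions are therefore sharp there up to a factor
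$\log^2k$.

\subsection{The Role of Misspecification}

The factor $\rho$ cannot be deleted from Theorem~\ref{thm:lin}, even for four
cells.

\begin{proposition}\label{prop:kink}
Take the additive model for a $2\times2$ table and i.i.d.\ data. Let
$q_{11}=q_{22}=1/2$, $\pi_{12}=\pi_{21}=n^{-1/2}$ and $\pi_{11}=\pi_{22}$, and
let $Y=1$ exactly in the off-diagonal cells. Then $M$ is bounded and
$nV\to\infty$, but
\[
\sqrt{n/V}\,(\hat\theta-\theta)\Rightarrow\sqrt2\min(G_1,G_2),
\]
where $G_1,G_2$ are independent standard normal variables.
\end{proposition}

\section{Discussion}

\subsection{Key Findings}

Under a correct model, separation does not by itself invalidate inference for a
poststratified mean. What matters is whether the standard error dominates the
remainder in Theorem~\ref{thm:lin}. The equivalent weights supply that standard
error when they are applied to residuals. Applied directly to outcomes, they
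generically estimate a different quantity.

\subsection{Limitations}

Under misspecification, $\theta$ is the poststratified mean of the best-fitting
model and can differ from the population mean. The linearization covers the
without-replacement designs of Section~1.1, but Theorem~\ref{thm:BE} requires
independent PSUs. Theorem~\ref{thm:EW} retains a leverage condition.
Theorem~\ref{thm:bal} needs a known overlap bound and has infinitely many
constraints, for which we give no efficient algorithm. The constants are not
optimized, and we report no numerical study.

\subsection{Future Research}

It remains to close the logarithmic gap in Section~4.1 and to extend
Theorem~\ref{thm:bal} to clustered samples. A version of
Lemma~\ref{lem:global} for multilevel models would also be useful.

\appendix
\section{Proofs}

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants,
except in the proof of Proposition~\ref{prop:target}.

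\subsection{Preliminaries}\label{app:prelim}

\paragraph{The design condition.}
For a PSU with at most $m$ respondents, pad with zeros and apply Jensen's
inequality to get $\exp(m^{-1}\sum f)\le1+m^{-1}\sum(e^f-1)$. Taking
expectations, using $1+x\le e^x$, and multiplying over independent PSUs gives
\eqref{eq:design}.

Now let the selection indicators $I_j$ be negatively associated, and let $f$
have one sign. Then $E\exp(2m^{-1}\sum f)=E\prod_jA_j^{I_j}$, where the
constants $A_j$ all lie on one side of $1$. This is at most
$\prod_jEA_j^{I_j}$, the value under independent selection. So
\eqref{eq:design} holds for such $f$ with $m/2$ in place of $m$. For general
$f$, apply Cauchy--Schwarz to $f^+$ and $-f^-$, and use
$(e^{f^+}-1)+(e^{-f^-}-1)=e^f-1$.

Expanding \eqref{eq:design} at $f=0$ gives
$\operatorname{Var}(P_nf)\le mPf^2/n$. The usual Chernoff argument gives
Bernstein's inequality:
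\begin{equation}\label{eq:bern}
\Pr\big\{|(P_n-P)f|>\|f\|_2\sqrt{2mx/n}+\|f\|_\infty mx/n\big\}\le2e^{-x}.
\end{equation}

\paragraph{Cellwise inequalities.}
Write $h=h(p,p')$ and $v'=p'(1-p')$. Then
\begin{equation}\label{eq:h}
|p'-p|\le2h,\quad|\sqrt{v'}-\sqrt v|\le2h,\quad
h^2\asymp\frac{(p'-p)^2}{v+|p'-p|}\asymp\frac{(p'-p)^2}{p+p'-2pp'}.
\end{equation}
The first two are immediate. For the others we may assume $p\le1/2$ by
symmetry. Rationalizing gives $h^2\asymp(p'-p)^2/(p+p')$, and
$p+p'\asymp v+|p'-p|$. Also $p+p'-2pp'=v+v'+(p'-p)^2$ lies between
$\max(v,|p'-p|)$ and $2(v+|p'-p|)$.

Let $p=\sigma(\eta)$ and $p'=\sigma(\eta+d)$. Since $|\sigma''|\le\sigma'$, we
have $\sigma'\asymp v$ on $[\eta-1,\eta+1]$. With \eqref{eq:h} and the
monotonicity of $\sigma$, this yields
\begin{align}
|d|\le1:&\quad h^2\asymp vd^2\asymp(p'-p)d,\qquad|p'-p-vd|\lesssim h^2,
\label{eq:small}\\
|d|>1:&\quad v\lesssim|p'-p|\asymp h^2.\label{eq:large}
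\end{align}

\subsection{Proof of Proposition~\ref{prop:target}}

If $r\in\cL$, then $w=r$ and the claim is clear. Let $r\notin\cL$. The
functions $Pw$ and $F=P[wp]-(Pw)(Qp)$ are real analytic in $\beta_0$, and
$Pw=1$ at $\beta_0=0$. It suffices to show that $F\not\equiv0$.

Suppose $F\equiv0$. For $\eta\in\cL$, let $w_\eta$ be the projection of $r$ on
$\cL$ in $L^2(e^\eta P)$. At the linear predictor $\eta-b$ with $b\to\infty$,
both $e^bp$ and $e^bv$ tend to $e^\eta$. Hence $w\to w_\eta$ and
\[
e^bF\to P[w_\eta e^\eta]-(Pw_\eta)Qe^\eta=(1-Pw_\eta)Qe^\eta .
\]
So $Pw_\eta=1$ for all $\eta\in\cL$.

Put $r^\perp=r-w_0\ne0$. Let $j$ be the least positive integer such that
$r^\perp$ is not $P$-orthogonal to all products of $j$ elements of $\cL$. It
exists because every cell indicator is such a product, and $j\ge2$. By
polarization, $P[r^\perp\eta^j]\ne0$ for some $\eta\in\cL$. Let $u_\alpha$ be
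the projection of $e^{-\alpha\eta}$ on $\cL$ in $L^2(e^{\alpha\eta}P)$. Then
$u_\alpha=1-\alpha\eta+O(\alpha^2)$, with remainder in $\cL$. Also
$P[e^{\alpha\eta}r^\perp u]=O(|\alpha|^{j-1}\|u\|_\infty)$ for $u\in\cL$.
Therefore
\[
Pw_{\alpha\eta}-Pw_0=P[e^{\alpha\eta}u_\alpha r^\perp]
=\Big(\frac1{j!}-\frac1{(j-1)!}\Big)\alpha^jP[r^\perp\eta^j]
+O(|\alpha|^{j+1}).
\]
This is nonzero for small $\alpha\ne0$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:bounded}}

(i) For $\omega>0$, Cramer's rule and the Cauchy--Binet formula express the
minimizer as a convex combination of the vectors $XX_\cB^{-1}r_\cB$, with
coefficients proportional to $\det(X_\cB)^2\prod_{s\in\cB}\pi_s\omega_s$. For
$\omega\ge0$, take a limit point of the minimizers for $\omega+1/j$ as
$j\to\infty$.

(ii) Consider the polyhedron of $u\in\cL$ with $u_s=d_s$ for $|d_s|\le1$ and
$u_s\operatorname{sgn}d_s\ge1$ for $|d_s|>1$. It contains $d$ and contains no
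line, so it has a vertex $u$. The constraints active there include a basis
$\cB$, on which $|u|\le1$. Thus
$\|u\|_\infty=\|XX_\cB^{-1}u_\cB\|_\infty\le\chi$.\qed

\subsection{Proof of Lemma~\ref{lem:global}}

(i) By continuity we may take $p'=\sigma(X\beta_0+d)$ with $d\in\cL$. Let
$A=\{s:|d_s|\le1\}$ and $H=H(p')$. The quantity to be bounded is
$P[(r-w)(p'-p)]$. Since $|r-w|\le2M$, \eqref{eq:small} and \eqref{eq:large}
give
\[
P[(r-w)(p'-p)]=P[v1_A(r-w)d]+O(MH^2).
\]
Let $w_A$ be the minimizer in Lemma~\ref{lem:bounded}(i) for $\omega=v1_A$. Its
normal equations show that the first term on the right equals
$P[v1_A(w_A-w)d]$. By Pythagoras, the optimality of $w$, and \eqref{eq:large},
\begin{align*}
P[v1_A(w_A-w)^2]&=P[v1_A(r-w)^2]-P[v1_A(r-w_A)^2]\\
&\le P[v(r-w_A)^2]-P[v1_A(r-w_A)^2]\\
&\le4M^2P[v1_{A^c}]\lesssim M^2H^2 .
\end{align*}
Since $P[v1_Ad^2]\lesssim H^2$, Cauchy--Schwarz finishes the proof.

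(ii) For $u\in\cL$ we have $\|u\|_\infty^2\le\ell P[vu^2]$. If
$\|d\|_\infty>1$, then
\[
H^2\gtrsim P[v\min(d^2,1)]\ge P[vd^2]/\|d\|_\infty^2\ge1/\ell .
\]
So $\|d\|_\infty\le1$ when $\ell H^2$ is small. For $p'\in\bP$ this applies
along an approximating sequence, whence $p'\in\cP$. The stated bound follows
from \eqref{eq:small} and $P[vfd]=0$.\qed

\subsection{Two Probabilistic Lemmas}

We use the following bound (Warren, 1968; Pollack and Roy, 1993). A family of
$N\ge j$ real polynomials of degree at most $b$ in $j$ variables takes at most
$(CbN/j)^j$ sign patterns in $\{-,0,+\}^N$.

\begin{lemma}\label{lem:dev}
For each $z=(s,y)$, let $G_z$ be a nonrandom ratio of polynomials of degree at
most four in two variables, with denominator positive on
$(0,1)\times\mathbb R$. Let $t\ge1$. With probability at least $1-e^{-t}$,
every function $f(z)=G_z(p'_s,u_s)$ with $p'\in\cP$ and $u\in\cL$ satisfies
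\begin{equation}\label{eq:dev}
|(P_n-P)f|\lesssim\sqrt{t\lambda}\,\|f\|_2+t\lambda\|f\|_\infty .
\end{equation}
The bound extends to limits of such functions.
\end{lemma}

\begin{proof}
Let $\|f\|_*$ be the right side of \eqref{eq:dev} and let $c_z=\|1_z\|_*$, so
that $c_z|f(z)|\le\|f\|_*$. Write $p'=\sigma(X\beta)$ and $u=X\gamma$. For each
$z$ and each integer $|i|\le2S$, consider $\alpha c_zf(z)-i/(2S)$. Because
$x_s\in\{0,1\}^k$, its sign is that of a polynomial of degree at most $4k+5$ in
the $2k+1$ variables $(\alpha,e^{\beta_1},\dots,e^{\beta_k},\gamma)$. There are
thus at most $e^{CD}$ sign patterns.

Among the normalized functions $f/\|f\|_*$, choose one for each pattern that
occurs. Every normalized function differs from its representative by some $g$
with $\sum_zc_z|g(z)|\le1$. Such a $g$ lies in the convex hull of the functions
$\pm1_z/c_z$. Apply \eqref{eq:bern}, with $x$ a large multiple of $tD$, to the
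representatives and to the functions $1_z/c_z$, and take a union bound.
\end{proof}

We apply this lemma to a bounded number of families. For $f\ge0$ it implies
$P_nf\lesssim Pf+t\lambda\|f\|_\infty$, and the same with $P_n$ and $P$
exchanged.

\begin{lemma}\label{lem:rate}
For $t\ge1$, $H^2(\hat p)\lesssim\kappa t\lambda$ with probability at least
$1-Ce^{-t}$.
\end{lemma}

\begin{proof}
\emph{General case.} Take $d_j\in\cL$ with $\sigma(X\beta_0+d_j)\to\hat p$.
Apply Lemma~\ref{lem:bounded}(ii) to each $d_j$, and let $u$ be a limit point
of the resulting vectors. Put $g=(\hat p-p)u$. Passing to the limit in
\eqref{eq:small} and \eqref{eq:large} gives, in each cell,
\[
|u|\le\chi,\qquad0\le g\le\chi,\qquad h^2(p,\hat p)\lesssim g,\qquad
vu^2\lesssim\chi g .
\]
By \eqref{eq:score}, $P_ng=P_n[u(Y-p)]=(P_n-P)[u(Y-p)]$. Hence, by
\eqref{eq:dev},
\[
Pg=(P_n-P)[u(Y-p)]-(P_n-P)g
\lesssim\sqrt{t\lambda\rho\chi Pg}+\chi t\lambda .
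\]
It follows that $H^2(\hat p)\lesssim Pg\lesssim\rho\chi t\lambda$.

\emph{Correct model.} We follow the standard Hellinger argument (van de Geer,
2000), with a net whose size is free of $n$. Let $f$ and $f'$ be the Bernoulli
mass functions for $p$ and $p'$. Put $\phi=\sqrt{f'/f}-1$, $g=\log(1+\phi/2)$
and $H=H(p')$. Then $P\phi^2=H^2$ and $Pg\le P\phi/2=-H^2/4$. Also
$g\ge\frac14\log(f'/f)$, so
\begin{equation}\label{eq:basic}
(P_n-P)g\ge H^2/4\qquad\text{at }p'=\hat p .
\end{equation}
Since $e^{|g|}-1\le|\phi|$, for $0\le\alpha\le1$ we have
\[
P(e^{\alpha g}-1-\alpha g)\le\alpha^2P(e^{|g|}-1-|g|)\le\alpha^2H^2/2 .
\]
Using \eqref{eq:design} with $\alpha=1/64$, for each fixed $p'$ with $H\le2b$,
\begin{equation}\label{eq:tail}
\Pr\{(P_n-P)g>b^2/16\}\le\exp\{-nb^2/(2048m)\}.
\end{equation}
By Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:chisq}
\sum_z\{P_n(z)-P(z)\}^2/P(z)\le2Se^tm/n .
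\end{equation}

Consider the shell $\{p'\in\cP:b<H\le2b\}$, where $b\ge\sqrt{m/n}$. The
coordinates $\sqrt{P(z)}\,\phi(z)$ lie in $[-2b,2b]$. Partition this interval
with mesh $b/(32Se^{t/2})$. Each coordinate is monotone in a linear function of
the coefficient, so the sign pattern bound shows that the shell meets at most
$(CS^2e^{t/2})^k\le e^{CtD}$ boxes. Choose a point of the shell in each. The
map $\phi\mapsto g$ is $1$-Lipschitz. By \eqref{eq:chisq} and Cauchy--Schwarz,
$(P_n-P)g$ therefore varies within a box by at most
$b\sqrt{m/n}/16\le b^2/16$.

Apply \eqref{eq:tail} to the chosen points for $b=2^jC_0\sqrt{t\lambda}$,
$j\ge0$. The total failure probability is at most
$\sum_j\exp(CtD-4^jC_0^2tD/2048)\le e^{-t}$ for a large universal $C_0$. On the
remaining event, $(P_n-P)g\le H^2/8$ whenever $H>C_0\sqrt{t\lambda}$. This
extends to $\bP$ by continuity, and \eqref{eq:basic} gives the claim.
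\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}

Put $\epsilon^2=\kappa t\lambda$. We work on the event where
$H(\hat p)\lesssim\epsilon$ and \eqref{eq:dev} holds for the families used
below. By \eqref{eq:h}, $\|\hat p-p\|_2\lesssim\epsilon$ and
$\|\sqrt{\hat v}-\sqrt v\|_2\lesssim\epsilon$. Note that $M_0\le M$.

(i) By \eqref{eq:score}, $P_n\psi=P_n[w(\hat p-p)]$. Thus
\begin{equation}\label{eq:decomp}
\hat\theta-\theta-P_n\psi=P[(r-w)(\hat p-p)]-(P_n-P)[w(\hat p-p)].
\end{equation}
The first term is $O(M\epsilon^2)$ by Lemma~\ref{lem:global}(i). The second is
$O(M_0\epsilon^2)$ by \eqref{eq:dev}.

(ii) For $\delta\in\cL$ let
$N=N(\delta)=\|\sqrt v\,\delta\|_2+\epsilon\|\delta\|_\infty$. Replacing $v$ by
$\hat v$ changes $N$ by at most a constant factor. By \eqref{eq:dev},
$|(P_n-P)[\hat v\delta^2]|\lesssim\epsilon\|\delta\|_\infty N$, and so
\begin{equation}\label{eq:iso}
N^2\lesssim P_n[\hat v\delta^2]+\epsilon^2\|\delta\|_\infty^2 .
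\end{equation}
By \eqref{eq:normal},
\[
\Lambda(\delta):=Q[\hat v\delta]-P_n[\hat vw\delta]
=P[(\hat v-v)(r-w)\delta]-(P_n-P)[\hat vw\delta].
\]
Factoring $\hat v-v=(\sqrt{\hat v}-\sqrt v)(\sqrt{\hat v}+\sqrt v)$ and using
Cauchy--Schwarz gives
\begin{equation}\label{eq:cross}
P|(\hat v-v)\delta|\lesssim\epsilon N .
\end{equation}
Together with \eqref{eq:dev}, this gives
$|\Lambda(\delta)|\lesssim M_0\epsilon N$.

Take $\delta=\hat w-w$. Comparing the criterion \eqref{eq:stab} at $\hat w$ and
at $w$ yields
\[
P_n[\hat v\delta^2]+\lambda\|\hat w\|_\infty^2\le\lambda M_0^2+2\Lambda(\delta).
\]
Multiply by $\kappa t$ and use \eqref{eq:iso} to get
$N^2\lesssim M_0^2\epsilon^2+\kappa tM_0\epsilon N$. Hence
$N\lesssim\kappa tM_0\epsilon$ and $\|\hat w\|_\infty\lesssim\kappa tM_0$.
Finally, $\hat\psi-\psi=\delta(Y-p)-\hat w(\hat p-p)$. Applying \eqref{eq:dev}
to $\delta^2(Y-p)^2$ and to $(\hat p-p)^2$ gives
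\[
P_n(\hat\psi-\psi)^2\lesssim\rho N^2+\|\hat w\|_\infty^2\epsilon^2
\lesssim\kappa^4t^3M_0^2\lambda .
\]

(iii) Lemma~\ref{lem:global}(ii) shows that $\hat p\in\cP$, and it bounds the
first term of \eqref{eq:decomp} by $CM_0\epsilon^2$. Since
$\epsilon^2\|\delta\|_\infty^2\le\ell\epsilon^2N^2$, the last term of
\eqref{eq:iso} can be absorbed. So $N^2\lesssim P_n[\hat v\delta^2]$ on $\cL$,
and the raw weights exist. For $\delta=\hat w^{\raw}-w$, their defining
equations give $P_n[\hat v\delta^2]=\Lambda(\delta)$. Therefore
\begin{equation}\label{eq:rawbound}
N(\delta)\lesssim M_0\epsilon,\qquad
\|\delta\|_\infty\lesssim M_0\sqrt\ell\,\epsilon\lesssim M_0 ,
\end{equation}
and the last step of (ii) applies unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:BE}}

Let $U_{lj}$ be the PSU totals of $\psi$. They are independent and bounded by
$mM$, and their sum has mean $nP\psi=0$. By the Berry--Esseen theorem,
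$W=\sqrt{n/V}\,P_n\psi$ is within $CmM/\sqrt{nV}\le C\Delta$ of $N(0,1)$ in
Kolmogorov distance.

Write $n\widehat V=F(\hat U)^2$. The function $F$ is a seminorm bounded by
$\sqrt2$ times the Euclidean norm, and $EF(U)^2=nV$. Talagrand's (1996)
inequality for convex Lipschitz functions of independent bounded variables
gives
\[
\Pr\{|F(U)-\operatorname{med}F(U)|>x\}\le4\exp\{-cx^2/(mM)^2\}.
\]
In particular the median is within $CmM$ of $\sqrt{nV}$. By Cauchy--Schwarz
within PSUs and Theorem~\ref{thm:lin}(ii),
\[
|F(\hat U)-F(U)|^2\le2mnP_n(\hat\psi-\psi)^2\lesssim\kappa^4t^3m^2M^2D .
\]
Together with Theorem~\ref{thm:lin}(i), these bounds show that, with
probability at least $1-Ce^{-t}$,
\[
|(\widehat V/V)^{1/2}-1|+|\sqrt{n/V}(\hat\theta-\theta)-W|
\le b:=C\Delta t^{3/2}.
\]
Take $t=\log(e+1/\Delta)$. If $b>1/2$, the theorem is trivial. Otherwise,
outside a set of probability $C\Delta$, the event in \eqref{eq:BE} lies between
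the events $\{W\le x\pm b(1+|x|)\}$. The result follows because
$\sup_x|\Phi(x\pm b(1+|x|))-\Phi(x)|\lesssim b$.\qed

\subsection{Proof of Corollary~\ref{cor:iff}}

Sufficiency follows from Theorem~\ref{thm:BE} and $V\ge(\min_sr_s)^2Pv$.
Conversely, suppose $nPv\le A$ along a subsequence. Then eventually no $p_s$
equals $1/2$. With probability at least $e^{-2A}-o(1)$, all cells are occupied
and no minority outcome occurs. On this event the likelihood tends to one along
$j\beta_0$ as $j\to\infty$, so $\hat p=1\{p>1/2\}$. Hence $\widehat V=0$ and
$\hat\theta$ takes a nonrandom value. The probability in \eqref{eq:BE} is then
either at least $e^{-2A}-o(1)$ for all $x$, or at most $1-e^{-2A}+o(1)$ for all
$x$.\qed

\subsection{Proof of Theorem~\ref{thm:EW}}

We use the event and notation of the proof of Theorem~\ref{thm:lin}(iii), and
write $\hat w$ for $\hat w^{\raw}$. Note that $K\ge1$ and $\ell\ge1$. Put
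$g=Y-\theta_{\EW}$ and $r'=(1-2p)(r-w)\zeta$. Then $|g|\le2K$, $P[wg]=0$, and
$P[v\zeta u]=P[gu]$ for $u\in\cL$. Taking $u=\zeta$ gives
$\|\sqrt v\,\zeta\|_2\le2K\sqrt\ell$, and so $\|\zeta\|_\infty\le2K\ell$. Since
$\xi$ is the projection of $r'$ on $\cL$ in $L^2(vP)$, both $\|r'\|_\infty$ and
$\|\xi\|_\infty$ are at most $4M_0K\ell$.

Let $b=M_0K\ell\epsilon^2$. By \eqref{eq:dev} and \eqref{eq:rawbound},
\[
P_n[\hat wg]=P_n[wg]+P[v\zeta\delta]+O(b).
\]
We have $P_n[\hat v\hat w\zeta]=P[r\hat v\zeta]$ and $P[vw\zeta]=0$. With
\eqref{eq:normal}, these identities give
\begin{align*}
P[v\zeta\delta]={}&P[(\hat v-v)(r-w)\zeta]-P_n[vw\zeta]\\
&-P[(\hat v-v)\delta\zeta]-(P_n-P)[(\hat v\hat w-vw)\zeta].
\end{align*}
The third term is $O(b)$ by \eqref{eq:cross}. The fourth is $O(b)$ by
\eqref{eq:dev}, because $\hat v\hat w-vw$ has $L^2$ norm $O(M_0\epsilon)$ and
maximum norm $O(M_0)$. Since $\hat v-v=(1-2p)(\hat p-p)-(\hat p-p)^2$, the first
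term is $P[r'(\hat p-p)]+O(b)$. The argument for \eqref{eq:decomp}, with
$(r',\xi)$ in place of $(r,w)$ and Lemma~\ref{lem:global}(ii), turns this into
$P_n[\xi(Y-p)]+O(b)$. Thus
\[
P_n[\hat wg]=a_0P_n\psi_{\EW}+O(b).
\]
By \eqref{eq:dev} and \eqref{eq:rawbound},
$|P_n\hat w-a_0|\le CM_0\sqrt\ell\,\epsilon\le|a_0|/2$ and
$|P_n[\hat wg]|\lesssim KM_0\sqrt\ell\,\epsilon$. Substituting into
$\hat\theta_{\EW}-\theta_{\EW}=P_n[\hat wg]/P_n\hat w$ leaves a remainder of
order $K^3\ell\epsilon^2$.\qed

\subsection{Proof of Theorem~\ref{thm:bal}}

Put $\epsilon^2=\tau D/n$. The hypotheses imply
\begin{equation}\label{eq:scales}
\tau B\epsilon^2=o(\sqrt{V_-/n}),\qquad\tau B\epsilon=o(\sqrt{V_-}),\qquad
V_-\le B\,Qv\le B^2Pv .
\end{equation}
By Lemma~\ref{lem:rate} for the pilot and Markov's inequality, both
$H^2(\hat p)$ and $P_nh^2(\hat p,p)$ are $O_p(\epsilon^2)$. So, uniformly over
$\|u\|_\infty\le B$,
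\begin{equation}\label{eq:swap}
\big|(P_n[\hat vu^2])^{1/2}-(P_n[vu^2])^{1/2}\big|
=O_p(B\epsilon)=o_p(\sqrt{V_-}).
\end{equation}

\emph{Feasibility and upper bounds.} Condition on the pilot and put
$H'^2=Ph^2(\hat p,p')$. Apply Lemma~\ref{lem:dev} to the last expression in
\eqref{eq:h}, with $\hat p$ in place of $p$. Uniformly in $p'$, this gives
$H'^2\lesssim P_nh^2(\hat p,p')+O_p(\epsilon^2)$. For a fixed $u$ with
$\|u\|_\infty\le B$, the lemma also gives
$|(P_n-P)[u(p'-\hat p)]|\le O_p(B)(H'^2+\epsilon^2)$, uniformly in $p'$. Since
$\tau\to\infty$, the nonnegative vector $r$ satisfies \eqref{eq:balance} with
probability tending to one. If $M\le B$, so does $w$, because
Lemma~\ref{lem:global}(i) and the triangle inequality give
\[
|P[(r-w)(p'-\hat p)]|\lesssim M\{H'^2+H^2(\hat p)\}.
\]
For these choices of $u$ we have $P[vu^2]\ge V_-\gg B^2/n$, so
$P_n[vu^2]/P[vu^2]\to1$ in probability by Chebyshev's inequality. The upper
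bounds on $\widetilde V$ now follow from \eqref{eq:swap}.

\emph{Lower bound on the variance.} By \eqref{eq:h}, \eqref{eq:scales} and
Chebyshev's inequality, $Q\hat v/Qv$ and $P_n\hat v/Pv$ tend to one in
probability. Let $\alpha=\epsilon/\sqrt{Pv}=o(1)$, and obtain $p'\in\bP$ by
multiplying all odds of $\hat p$ by $e^\alpha$. Then
$p'-\hat p=\alpha\hat v+O(\alpha^2\hat v)$ and
$h^2(\hat p,p')\lesssim\alpha^2\hat v$. So \eqref{eq:balance} gives
\[
|Q\hat v-P_n[\tilde w\hat v]|
\lesssim\alpha Q\hat v+\tau B(\alpha P_n\hat v+\epsilon^2/\alpha)=o_p(Qv).
\]
Consequently
$\widetilde V\ge(P_n[\tilde w\hat v])^2/P_n\hat v=\{1+o_p(1)\}V_-$.

\emph{Normality.} Constraint \eqref{eq:balance} at $p'=p$ gives
\[
\tilde\theta-\theta=P_n[\tilde w(Y-p)]+O_p(\tau B\epsilon^2),
\]
and the remainder is negligible by \eqref{eq:scales}. Given the pilot and the
sampled cells, $\tilde w$ is nonrandom. The summands are then independent,
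centered and bounded by $B$, with total variance $nP_n[v\tilde w^2]$. By
\eqref{eq:swap} and the lower bound, this variance is
$\{1+o_p(1)\}n\widetilde V$, and its ratio to $B^2$ diverges in probability.
The conditional Berry--Esseen theorem completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) For $|\alpha|\le A$ and large $n$, the cell variances satisfy
$|v_\alpha-v|\lesssim Av|w|/\sqrt{nV}$. Hence, uniformly in $\alpha$, the
Fisher information of the sample is $P[v_\alpha w^2]/V=1+o(1)$. Using
$P[rvw]=V$, we also get
\[
d\theta_\alpha/d\alpha=P[rv_\alpha w]/\sqrt{nV}=\{1+o(1)\}\sqrt{V/n}.
\]
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by
the squared prior mean of this derivative, divided by the sum of the mean
sample information and the prior information. The squared cosine prior on
$[-A,A]$ has information less than $10/A^2$.

(ii) Let $L=\lceil2\log_2k\rceil$. Suppose a polynomial $g$ of degree at most
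$L$ were within $1/8$ of $1/x$ on $[1,1+10L^2]$. Markov's inequality for
polynomials would give $|g'|\le9/40$, whereas $g(1)-g(2)\ge1/4$. So no such $g$
exists. By duality there are probability measures $\nu_0,\nu_1$ on this
interval whose first $L$ moments agree and whose means of $1/x$ differ by at
least $1/4$.

Let $b=1/(250L)$. Under prior $i\in\{0,1\}$, draw $A_2,\dots,A_k$ independently
from $\nu_i$ and set
\[
q_s=2Rb/n,\qquad\pi_s=2bA_s/n,\qquad p_s=1/(2A_s)\qquad(s\ge2).
\]
Cell~1 receives the remaining masses, and a fixed $p_1$ with $v_1=V_0/4$. The
condition on $n$ gives $\pi_1\ge0.99$ and $q_1\ge1/2$. Hence
$M=\|r\|_\infty\le R$. Moreover $V=Q[rv]\le2V_0$, $Qv\ge V_0/8$ and
$Pv\le2V_0$, so the stated bounds on $V$ and $V_-$ hold.

The total variation distance between $\mathrm{Bin}(n,a)$ and
$\mathrm{Poisson}(na)$ is at most $a$ (Barbour and Hall, 1984). At a cost of
$0.01$ under each prior, we may therefore treat the success and failure counts
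in cells $s\ge2$ as independent Poisson variables. Their means are $b$ and
$b(2A_s-1)\le21L/250$. Expand the Poisson probabilities in powers of the mean.
Since $L$ moments agree, the two mixtures for one cell differ in total
variation by at most
\[
\sum_{j>L}\frac{(42L/250)^j}{j!}\le\sum_{j>L}2^{-j}\le k^{-2}.
\]
In the original experiment, given the counts in cells $s\ge2$, the rest of the
data has the same law under both priors. So the two mixtures of the full sample
are within $0.02+1/k$ in total variation.

Now $\theta=q_1p_1+(Rb/n)\sum_{s\ge2}1/A_s$. Its two prior means differ by at
least $G=Rb(k-1)/(4n)$, and its prior standard deviations are at most
$Rb\sqrt k/n$. For large $k$ it lies within $G/4$ of its prior mean with
probability at least $0.99$. If $\Pr(|T-\theta|\ge G/4)<1/4$ throughout both
supports, then $T$ gives a test of the two mixtures whose errors sum to at most
$0.52$. This contradicts the total variation bound.\qed

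\subsection{Proof of Proposition~\ref{prop:kink}}

The population score equations are solved by $p\equiv2n^{-1/2}$. Since $q$ and
$\pi$ have the same margins, $w\equiv1$. Thus $n\theta=2\sqrt n$,
$nV\sim2\sqrt n$ and $M\le3\|r\|_\infty=O(1)$.

Let $n_{ij}$ be the cell counts, which are all positive with probability
tending to one. By \eqref{eq:score}, the fitted numbers of successes are some
$A$ in both diagonal cells, and $n_{12}-A$ and $n_{21}-A$ in the other two.
Here $0\le A\le\min(n_{12},n_{21})$. Additivity of the logits gives
\[
(n_{12}-A)(n_{21}-A)=\frac{A^4}{(n_{11}-A)(n_{22}-A)}=O_p(1).
\]
So $A=\min(n_{12},n_{21})+O_p(1)$, and
$n\hat\theta=\frac12nA(n_{11}^{-1}+n_{22}^{-1})=2A+O_p(1)$. Finally,
$n^{-1/4}(n_{12}-\sqrt n,\,n_{21}-\sqrt n)\Rightarrow(G_1,G_2)$.\qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
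\item Albert, A. and Anderson, J. A. (1984). On the existence of maximum
likelihood estimates in logistic regression models. \emph{Biometrika} 71, 1--10.
\item Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence.
\emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.
\item Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least
squares solution of linear equations. \emph{Linear Algebra Appl.} 139, 165--170.
\item Binder, D. A. (1983). On the variances of asymptotically normal estimators
from complex surveys. \emph{Int. Stat. Rev.} 51, 279--292.
\item Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling.
\emph{Scand. J. Stat.} 39, 830--838.
\item Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern
asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\item Firth, D. and Bennett, K. E. (1998). Robust models in probability
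sampling. \emph{J. R. Stat. Soc. B} 60, 3--21.
\item Gelman, A. (2007). Struggles with survey weighting and regression
modeling. \emph{Statist. Sci.} 22, 153--164.
\item Geyer, C. J. (2009). Likelihood inference in exponential families and
directions of recession. \emph{Electron. J. Stat.} 3, 259--289.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Giordano, R., Cima, A., Murray, J., Hartman, E. and Feller, A. (2026).
Locally equivalent weights for multilevel regression and poststratification.
arXiv:2606.04250.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear
estimation. \emph{Ann. Statist.} 49, 3206--3227.
\item Lee, S. (2026). Logistic regression equivalent weights for survey
inference: construction and asymptotic properties. arXiv:2608.22732.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is
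it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators.
arXiv:2411.02909.
\item Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set
of polynomials. \emph{C. R. Acad. Sci. Paris} 316, 573--577.
\item Stewart, G. W. (1989). On scaled projections and pseudoinverses.
\emph{Linear Algebra Appl.} 112, 189--193.
\item Talagrand, M. (1996). A new look at independence. \emph{Ann. Probab.} 24,
1--34.
\item Todd, M. J. (1990). A Dantzig--Wolfe-like variant of Karmarkar's
interior-point linear programming algorithm. \emph{Oper. Res.} 38, 1006--1018.
\item van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}.
Cambridge University Press.
\item Wang, H. (2020). Logistic regression for massive data with rare events.
\emph{Proc. 37th International Conference on Machine Learning}.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear
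manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large
alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}
62, 3702--3720.
\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal
inference with high-dimensional discrete covariates. arXiv:2405.00118.
\item Zubizarreta, J. R. (2015). Stable weights that balance covariates for
estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110,
910--922.
\end{list}

\end{document}
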